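# Minimizing Convex Functions with Sparse Hessians in High Dimensions: A Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:\mathbb R^d\to\mathbb R$ has a *$\rho$-sparse Hessian* if each variable interacts with at most $\rho$ others. Such a Hessian can be estimated from $O(\rho\log d)$ gradients, whereas a dense one takes $d$. Minimizing a general convex function to accuracy $\varepsilon$ takes about $d\log(1/\varepsilon)$ gradients, and it was not known whether sparsity brings a comparable saving for this task. We prove that it does not. For $\rho=19$, condition number $\kappa$ and accuracy $1/\kappa$, every randomized algorithm needs
$$\exp\big(\Omega(\sqrt{\log\min\{d,\kappa\}})\big)$$
queries. This holds even if the sparsity pattern is known and each query returns exact derivatives of all orders. Our construction uses linear sketches and hash families to conceal the terms of a sparse additive model. We also show that polylogarithmically many queries suffice when all interactions are convex functions of pairwise differences.

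## 1 Introduction

Fitting a statistical model usually means minimizing a function $f:\mathbb R^d\to\mathbb R$ that is accessed through its gradients. If $f$ is convex, cutting-plane methods reach accuracy $\varepsilon$ with $\widetilde O(d\log(1/\varepsilon))$ queries, however badly $f$ is conditioned [1, 3]. Accelerated gradient descent replaces the factor $d$ by $\sqrt\kappa$, where $\kappa$ is the condition number [2]. Without further assumptions, a polynomial dependence on one of the two is unavoidable [1].

Many objectives, such as energies of graphical models, are sums of local terms in which each variable interacts with at most $\rho\ll d$ others. For *learning*, this structure gives exponential savings. Tyagi, Kyrillidis, Gärtner and Krause [4] showed that a gradient difference is a linear sketch of all rows of the Hessian at once, so that $O(\rho\log d)$ gradients determine it. They also used a hash family to probe every pairwise interaction across its domain simultaneously.

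This paper concerns *minimization*. Mokhtari and Patitucci [5] recently gave quasi-Newton methods whose gradient complexity benefits from a sparse Hessian. They point out that cutting-plane bounds are not known to benefit in this way. The counterpart of the learning results would be a positive answer to the following question.

> Can a convex function with a $\rho$-sparse Hessian be minimized with $\mathrm{poly}(\rho,\log(d\kappa/\varepsilon))$ gradient queries?

Existing lower bounds do not address it. Nesterov's hard function is tridiagonal, but it is hard only for methods that stay in the span of past gradients [2]. Bounds for unrestricted algorithms rotate such a function, which makes its Hessian dense.

**Contributions.**

(i) We answer the question in the negative. For $\rho=19$, every randomized algorithm needs $\exp(\Omega(\sqrt{\log\min\{d,\kappa\}}))$ queries, even with derivatives of all orders (Theorem 1). To our knowledge, the previous lower bounds for this class against unrestricted algorithms come from functions of $\rho+1$ variables, and are therefore $O(\rho\log(1/\varepsilon))$.

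(ii) We build sign sketches and a hash family into the *function*, whereas [4] uses similar devices in the algorithm. Any $T$ queries then leave almost every candidate local term undetectable, although a few queries can probe all of them (Proposition 2).

(iii) We show that $O(\rho^2\log^2(d\kappa/\varepsilon))$ gradients suffice for sums of convex functions of single variables and of pairwise differences (Theorem 2).

We do not determine the exact complexity. A gap remains between our lower bound and the upper bound $\widetilde O(\min\{d,\sqrt\kappa\})$.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a derivative. A property holds *near* a point if it holds on an open neighborhood of that point. All implied constants are absolute.

## 2 Problem statement

Let $G$ be a graph on $[d]$ with maximum degree $\rho$, and let $\kappa\ge1$. The class $\mathcal F(G,\kappa)$ consists of the $C^\infty$ functions $f:\mathbb R^d\to\mathbb R$ that satisfy three assumptions.

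**Assumption 1.** If $i\ne j$ and $\{i,j\}$ is not an edge of $G$, then $\partial_i\partial_jf\equiv0$.

**Assumption 2.** We have $\kappa^{-1}I\preceq\nabla^2f\preceq I$ everywhere, and $\nabla^2f$ is $1$-Lipschitz.

**Assumption 3.** The minimizer $x^*$ satisfies $\|x^*\|\le1$.

An algorithm knows $G$ and $\kappa$. It makes adaptive queries anywhere in $\mathbb R^d$ and must output $\hat x$ with $f(\hat x)-f(x^*)\le\varepsilon$. It may use randomness and unlimited computation. In the lower bound, each query returns the exact value of $f$ and all its partial derivatives of every order.

## 3 Our construction

We fix a large query budget $T$ and build a random function. We start from a simple chain that is hard only for restricted queries. We then encode it so that unrestricted queries gain almost nothing.

Let $N$ be the power of two with $T^5\le N<2T^5$, and set
$$h=2\log_2N,\qquad J=N^4,\qquad k=N^2T^2,\qquad n=(J+1)T,$$
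$$\gamma=\frac1{12(T+2)},\qquad \beta=\frac{T+2}N,\qquad \zeta_\ell=\frac{(48nk^3)^{-\ell}}{nN^2}\quad(0\le\ell\le h),\qquad \zeta=\frac{\zeta_h}4 .$$
A quantity is *moderate* if it is at most $\exp(O(\log^2T))$.

Fix a smooth convex function $S$ with $S(t)=0$ for $t\le0$ and $S(t)=t-\frac12$ for $t\ge1$. Put $S_0(t)=\zeta_0S(t/\zeta_0)$.

### 3.1 A hidden chain

Let $v_0=1$. Independently, draw $v_1,\dots,v_{T+1}$ uniformly from $[N]$ and $\tau_1,\dots,\tau_{T+1}$ uniformly from $[\gamma,2\gamma]$. For $w\in\mathbb R^N$, consider the sum of hinges
$$S_0(1-w_1)+\sum_{t=1}^{T+1}S_0(w_{v_{t-1}}-w_{v_t}-\tau_t).\tag{3.1}$$
To make (3.1) small, one must make $w_{v_{T+1}}$ large.

Suppose that queries had to satisfy
$$w\in[0,1]^N,\qquad \textstyle\sum_uw_u\le T+2.\tag{3.2}$$
Then only $O(T^2)$ of the $N$ coordinates of a query could exceed $\gamma$, and the hinges would be discovered one at a time. Unrestricted queries, however, can activate all candidate hinges in parallel. Adding a known penalty for (3.2) does not help, because the algorithm can subtract it.

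### 3.2 Encoding by sketches and hash families

**Sketches.** Let $\sigma_1,\dots,\sigma_J\in\{\pm1\}^N$ be such that, for uniform $j$, the entries of $\sigma_j$ are unbiased and $4$-wise independent. One bit of the values of the polynomials of degree at most three over $\mathbb F_N$ gives such a family (see [7]). Define the linear forms
$$z_{j,i}(w)=\frac1N\sum_{m\le i}\sigma_{jm}w_m\quad(0\le i\le N),\qquad z_j=z_{j,N}.$$

**Hash family.** The hash families of [4, 6] contain, for each small set of indices, a member that is injective on that set. We need the same property for small sets of *points*. For $c\in[k]$ and $\theta=c/k$, define the linear map
$$\pi_c\big((s,y),(s',y')\big)=\Big(\frac{s+s'}2,\ \frac{s+\theta y+\theta^2s'+\theta^3y'}4\Big).$$
Its first coordinate keeps track of mass, and its second separates points.

**Labels.** Take a complete binary tree of height $h$ whose leaves are the pairs $a=(u,v)\in[N]^2$. The *label* of a leaf is $Y_a(w)=(w_u,w_v)$. A node $\nu$ of height $\ell\ge1$, with children $\nu0$ and $\nu1$, has one label for each seed string in $[k]^\ell$:
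$$Y_{\nu,(\mathbf c,c)}=\pi_c(Y_{\nu0,\mathbf c},Y_{\nu1,\mathbf c}),\qquad \mathbf c\in[k]^{\ell-1},\ c\in[k].$$
The first coordinate of every root label is $\frac1N\sum_uw_u$.

**Blocks and arrows.** A *block* $B$ is a formal list of at most five linear forms in $w$. It owns a vector $x_B$ of free variables, one for each form. There are five kinds of block:

- *inputs* $[w_u]$, whose variable we call $x_u$;
- *leaf blocks* $[Y_a]$;
- *ports* $[Y_a,w_i]$, $[Y_a,z_{j,i}]$ and $[Y_{\nu,\mathbf c},z_j]$, where for a leaf $\nu=a$ the last one is $[Y_a,z_{j,N}]$;
- *adders* $[Y_a,z_{j,i-1},w_i]$;
- *gates* $[Y_{\nu0,\mathbf c},Y_{\nu1,\mathbf c},z_j]$.

A port belonging to the root is a *top port*. An *arrow* $e:B\to B'$ carries a linear map $P_e$ that sends the forms of $B$ to those of $B'$. The arrows are listed below, with $a=(u,v)$.

| Source and its variables | Targets | Maps $P_e$, in order |
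|---|---|---|
| $[Y_a]$: $(s,y)$ | $[w_u]$, $[w_v]$ | $s$; $y$ |
| $[Y_a]$: $(s,y)$ | $[Y_a,w_u]$, $[Y_a,w_v]$, each $[Y_a,z_{j,0}]$ | $(s,y,s)$; $(s,y,y)$; $(s,y,0)$ |
| $[Y_a,z_{j,i-1},w_i]$: $(Y,z,z')$ | $[Y_a,z_{j,i-1}]$, $[Y_a,w_i]$, $[Y_a,z_{j,i}]$ | $(Y,z)$; $(Y,z')$; $(Y,z+\sigma_{ji}z'/N)$ |
| $[Y_{\nu0,\mathbf c},Y_{\nu1,\mathbf c},z_j]$: $(Y,Y',z)$ | $[Y_{\nu0,\mathbf c},z_j]$, $[Y_{\nu1,\mathbf c},z_j]$, each $[Y_{\nu,(\mathbf c,c)},z_j]$ | $(Y,z)$; $(Y',z)$; $(\pi_c(Y,Y'),z)$ |

**Boxes.** Each block has a box $Q_B$. Label coordinates range over $[0,1]$, except that the first coordinate of a top port ranges over $[0,\beta]$. All other coordinates range over $[-1,1]$. If $w$ satisfies (3.2), then the forms of each block take a value in its box.

Let $\omega_B$ be a smooth cutoff that equals $1$ within $\ell_\infty$-distance $\beta/2$ of $Q_B$ and is supported within distance $\beta$. We choose it with derivatives of order at most three bounded by $O(\beta^{-3})$.

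**Wires.** A block may meet many arrows, so we reduce the degree. Give $B$ a path of copies $x_B^0=x_B,x_B^1,x_B^2,\dots$, with one new copy assigned to each incident arrow. A *wire* is a pair $(p,q)$ of one of two forms:

- $(x_B^{i-1},x_B^i)$, for consecutive copies;
- $(P_ex_B^i,x_{B'}^{i'})$, for the two copies assigned to an arrow $e:B\to B'$.

Each copy belongs to at most three wires. Let $x\in\mathbb R^{d_0}$ collect all copies of all blocks. Then $d_0$ is moderate, and there are at most $2d_0$ wires.

### 3.3 Masks and penalties

**Masks.** Fix a smooth $\psi\ge0$, supported in $[-1,1]^2$, with $\sum_{m\in\mathbb Z^2}\psi(\cdot-m)\equiv1$. Fix a smooth, compactly supported $\omega_0$ that equals $1$ on $[-2,2]$. To every arrow $e$ that ends in a port, assign a linear combination $g_e(Y,z)$ of the functions
$$\psi(Y/\zeta-m)\,z^i\,\omega_0(z),\qquad i\in\{0,1\},\quad m\in\mathbb Z^2,\quad\|\zeta m\|_\infty\le3 .\tag{3.3}$$
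For the other arrows put $g_e=0$. Let $\xi\in\mathbb R^M$ list all the coefficients. The number $M$ is moderate. Define
$$\Gamma_B(\xi)=\sum_{e\text{ into }B}g_e-\sum_{e\text{ out of }B}g_e\circ P_e,\qquad \Gamma(\xi)(x)=\sum_B\omega_B(x_B)\,\Gamma_B(\xi)(x_B).$$
The *mask* $\Gamma(\xi)$ is linear in $\xi$. Each $g_e$ is added at one end of an arrow and subtracted at the other. The mask therefore vanishes at encodings of vectors that satisfy (3.2), but it changes the individual partial derivatives there.

**Hinges.** For a leaf $a$ and a threshold $\tau$, let $(s,y)=x_{[Y_a]}$ and put
$$H_{a,\tau}(x)=\omega_{[Y_a]}(s,y)\,S_0(s-y-\tau).$$

**Penalties.** Set $\lambda=2\gamma/(T+5)$ and $\mu=\lambda/(12d_0)$. The deterministic part of the objective is
$$f_{\rm pub}(x)=S_0(1-x_1)+\frac\lambda2\sum_{u=1}^Nx_u^2+\frac\mu2\|x\|^2+K\sum_BV_B(x_B)+\sum_{(p,q)}\Big(KW(p,q)+\frac\mu2\|p\|^2\Big).$$
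Here $V_B$ penalizes leaving $Q_B$, and $W$ penalizes disagreement along a wire. Both supply curvature in *every* local direction once their constraint is violated. They are defined, together with $K$, in Appendix A.

> **Algorithm 1: Sampling the hard function**
> 1. Draw $v_1,\dots,v_{T+1}$ and $\tau_1,\dots,\tau_{T+1}$ as in Section 3.1. Put $H_t=H_{(v_{t-1},v_t),\tau_t}$.
> 2. Independently draw $\xi\sim\mathcal N(0,I_M)$. Put $A=3N^2T^2\sqrt M$.
> 3. For $0\le t\le T+1$, let $f^{(t)}=f_{\rm pub}+\Gamma(A\xi)+H_1+\dots+H_t$.
> 4. Output $f=f^{(T+1)}$.

## 4 Theoretical guarantees

Our main result is the following. Proofs are given in the supplementary material.

**Theorem 1.** *There are constants $c,n_0>0$ with the following property. For all $d,\kappa\ge n_0$ there is a graph $G$ on $[d]$ of maximum degree at most $19$ such that, for every randomized algorithm making at most*
$$\exp\big(c\sqrt{\log\min\{d,\kappa\}}\big)$$
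*queries, some $f\in\mathcal F(G,\kappa)$ satisfies $\mathbb P[f(\hat x)-f(x^*)\le1/\kappa]\le1/10$. Moreover, $f$ can be taken to be a sum of $O(d)$ convex functions, each of at most $10$ variables.*

The theorem rests on two propositions. The first says that the sampled function is convex, and that minimizing it reveals the end of the chain.

**Proposition 1.** *There is a moderate $K$, depending only on $T$, such that the following hold whenever $\|\xi\|^2\le TM$.*

*(a) The function $f$ is $\mu$-strongly convex and is a sum of $O(d_0)$ convex functions of at most $10$ variables each. It satisfies Assumption 1 for a graph of maximum degree at most $19$ that depends only on $T$. Its second and third derivatives, and the norm of its minimizer, are moderate.*

*(b) If $f(x)\le\min f+\lambda$, then $\sum_{u=1}^Nx_u^2\le T+5$ and $x_{v_{T+1}}\ge1/2$.*

The second says that a random hinge can be cancelled by a change of mask that is small compared with $A$.

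**Proposition 2.** *Fix at most $T$ points of $\mathbb R^{d_0}$. Let $a$ be a uniform leaf and let $\tau$ be independent and uniform on $[\gamma,2\gamma]$. With probability $1-O(T^{-2})$, there is $\xi'$ with $\|\xi'\|_\infty\le3N^2$ such that $H_{a,\tau}+\Gamma(\xi')$ vanishes near each of the points.*

To prove it, we move the hinge along arrows until it reaches a place that was not queried. The sketches let us choose among $J$ copies of the tree. The hash family keeps queried points apart on the way up. Few hinges can reach a queried point of a top port, since that port sees at most $T$ points, each of small mass.

**Query complexity.** Take $\kappa=d$ and $\varepsilon=1/d$. Theorem 1 excludes every upper bound of the form $C(\rho)\log^{C(\rho)}(d\kappa/\varepsilon)$, for any function $C$. It applies equally to gradient, Newton and tensor methods.

**Remark 1.** Dong et al. [10] minimize a sum of convex terms of dimensions $d_i$ using $\widetilde O(\sum_id_i\log(1/\varepsilon))$ gradients of *individual terms*. For our functions, polylogarithmically many full gradients involve that many term gradients. Theorem 1 shows that their guarantee has no counterpart when only the sum is observed.

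## 5 Impact of the form of the interactions

The masks work because a local term can be shifted between overlapping groups of variables without detection. When the terms can be separated, simultaneous probing in the spirit of [4] succeeds. Consider
$$f(x)=\sum_i\phi_i(x_i)+\sum_{\{i,j\}\in G,\ i<j}\phi_{ij}(x_i-x_j),\tag{5.1}$$
where the $\phi_i$ and $\phi_{ij}$ are unknown convex $C^2$ functions. This class contains Nesterov's tridiagonal function and smoothed total variation denoising.

**Theorem 2.** *Let $\rho\ge1$ and $0<\varepsilon\le1/2$. A deterministic algorithm minimizes every $f\in\mathcal F(G,\kappa)$ of the form (5.1) to accuracy $\varepsilon$ with $O(\rho^2\log(1/\varepsilon)\log(d\kappa/\varepsilon))$ gradient queries.*

## 6 Related work

**Estimating sparse Hessians.** For a known pattern, estimation from a few gradient differences is classical [11, 12]. Bandeira, Scheinberg and Vicente [13] use compressed sensing for unknown patterns. The row-by-row scheme of [4] motivates our question, and its hash families come from [6]. Interactions of higher order are learned in [14].

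**Minimizing partially separable functions.** Griewank and Toint [18] developed quasi-Newton methods for sums of low-dimensional terms. The closest upper bounds are those of [5] and [10], discussed above. The proof of Theorem 2 combines graph coloring with ideas from scaling [19] and iterative refinement [20, 21].

**Oracle lower bounds.** Chains that reveal one link per query go back to [1, 2]. Versions for randomized and higher-order algorithms appear in [15, 16, 17]. These versions hide the chain in unknown dense directions.

**Other tools.** Adding a function to one factor and subtracting it from a neighbor is known as reparameterization in graphical models [9]. Hashing along a tree with one seed per level is due to Wegman and Carter [8]. Our contribution is to combine these devices so as to hide a convex term while preserving both convexity and sparsity.

## 7 Concluding remarks

We showed that bounded-degree interactions do not make convex minimization polylogarithmic, although they do so for Hessian estimation. The exponent $\sqrt{\log d}$ arises because each of the $\Theta(\log T)$ levels of our tree branches over $\mathrm{poly}(T)$ seeds. It remains open whether the true complexity is polynomial in $d$, and whether $d^{1-\Omega(1)}\mathrm{polylog}(\kappa/\varepsilon)$ queries suffice for fixed $\rho$. Sums of arbitrary bivariate convex functions are covered by neither of our theorems.

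---

# Supplementary material

Appendices A and B prove Propositions 1 and 2. Appendix C derives Theorem 1 from them, and Appendix D proves Theorem 2. Throughout, $T$ exceeds a sufficiently large absolute constant.

## A Proof of Proposition 1

**The wire penalty.** Write $\delta=q-p$. Let $\omega_1(\delta,p)\in[0,1]$ be a smooth cutoff that equals $1$ on the ball of radius $4$ and vanishes outside radius $5$. For a large constant $C_0$, define
$$W(p,q)=\|\delta\|^2+\omega_1(\delta,p)\,\|\delta\|^2(200+\|p\|^2)+C_0\,S(\|\delta\|^2+\|p\|^2-9).$$
Then $W\ge\|\delta\|^2$, and $W(p,p)=0$ for $\|p\|\le3$. The second and third derivatives of $W$ are $O(1)$.

Inside radius $4$, the last term is convex. The second derivative of the middle term in direction $(\dot\delta,\dot p)$ is
$$2\|\dot\delta\|^2(200+\|p\|^2)+8\langle\delta,\dot\delta\rangle\langle p,\dot p\rangle+2\|\delta\|^2\|\dot p\|^2 .$$
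The cross term is at least $-\|\delta\|^2\|\dot p\|^2-16\|p\|^2\|\dot\delta\|^2$, so the whole expression is at least $\|\delta\|^2\|\dot p\|^2$.

From radius $4$ outward, the last term has Hessian $2C_0I$ in the coordinates $(\delta,p)$. The middle term has a bounded Hessian, so the two together have Hessian at least $I$ when $C_0$ is large. With $r=\min\{1,\|\delta\|\}$, we conclude that everywhere
$$\nabla^2W[(\dot\delta,\dot p),(\dot\delta,\dot p)]\ \ge\ 2\|\dot\delta\|^2+r^2\|\dot p\|^2.\tag{A.1}$$

**The box penalty.** Put $R=6/\beta$. Write each facet constraint of $Q_B$ as $\langle\mathbf e,x\rangle\le b$, where $\mathbf e$ is a signed coordinate vector. Define
$$V_B(x)=\sum_{(\mathbf e,b)}S\big(\|x-(b-R)\mathbf e\|^2-R^2-4\big).$$
Each summand is convex. It vanishes on $Q_B$, because $Q_B$ has dimension at most five and its coordinates lie in $[-1,1]$.

If $\langle\mathbf e,x\rangle\ge b+\beta/2$, the argument of the corresponding summand is at least $R\beta-4=2$. Hence $\nabla^2V_B\succeq2I$ at $\ell_\infty$-distance at least $\beta/2$ from $Q_B$. The second and third derivatives of $V_B$ are $O(R^3)$.

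**Regrouping the terms.** Let $G_B$ be $\Gamma_B(A\xi)$ plus those hinges $S_0(s-y-\tau_t)$ that are located at $B$, without cutoffs. Then
$$f-f_{\rm pub}=\sum_BG_B+\sum_B(\omega_B-1)G_B .$$
The first sum consists of the $T+1$ uncut hinges and the differences $g_e(x_{B'})-g_e(P_ex_B)$, one for each arrow. Each difference telescopes along the copies of $B'$, across the wire of $e$, and along the copies of $B$. Collecting terms by wire, the differences sum to
$$\sum_{(p,q)}\big(g_{p,q}(q)-g_{p,q}(p)\big).$$
Each $g_{p,q}$ is a signed sum of moderately many functions $g_e$ and $g_e\circ P_e$.

Since $\|\xi\|^2\le TM$, there is a moderate $\Lambda\ge1$, depending only on $T$, that bounds

- the first three derivatives of every $g_{p,q}$, and
- the second and third derivatives of every uncut hinge and of every $(\omega_B-1)G_B$.

For the last bound, note that the derivatives of $\omega_B$ are supported in a bounded set, on which $G_B$ and its gradient are moderate. We set $K=2\Lambda^2/\mu$.

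**Convexity of the block terms.** Consider $(\omega_B-1)G_B+KV_B$. Within distance $\beta/2$ of $Q_B$, its first summand vanishes. Elsewhere its Hessian is at least $(2K-\Lambda)I\succeq0$. It is therefore convex. It vanishes on $Q_B$, which has nonempty interior, so it is also nonnegative.

**Convexity of the wire terms.** With $g=g_{p,q}$, consider
$$\Psi=g(q)-g(p)+KW(p,q)+\tfrac\mu2\|p\|^2 .$$
The second derivative of $g(p+\delta)-g(p)$ in direction $(\dot\delta,\dot p)$ is at least
$$-2\Lambda r\|\dot p\|^2-2\Lambda\|\dot p\|\|\dot\delta\|-\Lambda\|\dot\delta\|^2 .$$
By the choice of $K$,
$$2\Lambda r\le\tfrac\mu2+Kr^2,\qquad 2\Lambda\|\dot p\|\|\dot\delta\|\le\tfrac\mu2\|\dot p\|^2+K\|\dot\delta\|^2,\qquad\Lambda\le K .$$
Together with (A.1), these show that $\Psi$ is convex. We also have
$$\Psi\ge K\|\delta\|^2-\Lambda\|\delta\|\ge\tfrac K2\|\delta\|^2-\tfrac\mu4 .\tag{A.2}$$

**Part (a).** We have written $f$ as a sum of hinges, block terms, wire terms and univariate quadratics. All of them are convex, and the quadratics include $\frac\mu2\|x\|^2$. Each term involves one copy, or two copies joined by a wire, and hence at most $10$ variables.

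A variable interacts only with its own copy and with at most three other copies. Its degree is thus at most $4+15=19$. The second and third derivatives of $f$ are moderate by the bounds above. We bound the minimizer in the next step.

**Part (b).** Let $w$ be the indicator vector of $\{v_0,\dots,v_{T+1}\}$, which satisfies (3.2). Let $x^\circ$ give each copy of each block the value of its forms at $w$. At $x^\circ$, all hinges and block terms vanish, and every wire has $p=q$ and $\|p\|^2\le5$. Therefore
$$f(x^\circ)\le\tfrac\lambda2(T+2)+\tfrac{11}2\mu d_0 .$$

Suppose that $f(x)\le\min f+\lambda$. Let $(s_t,y_t)$ be the variables of the leaf block of $(v_{t-1},v_t)$. By (A.2) and $6\mu d_0=\lambda/2$,
$$S_0(1-x_1)+\sum_tS_0(s_t-y_t-\tau_t)+\frac\lambda2\sum_{u=1}^Nx_u^2+\frac\mu2\|x\|^2+\frac K2\sum_{(p,q)}\|q-p\|^2\ \le\ \frac\lambda2(T+5)=\gamma .$$
Every term on the left is nonnegative. This gives $\sum_ux_u^2\le T+5$, and a moderate bound on $\|x\|$ that completes part (a).

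Since $K\ge4d_0/\gamma$, the Cauchy–Schwarz inequality gives $\sum_{(p,q)}\|q-p\|\le\gamma$. Following the wires from a leaf block to its two inputs, we get $|s_t-x_{v_{t-1}}|\le\gamma$ and $|y_t-x_{v_t}|\le\gamma$.

Since $S_0(t)\ge t-\gamma$, we also have $x_1\ge1-2\gamma$ and $s_t-y_t\le4\gamma$. Thus $x_{v_t}\ge x_{v_{t-1}}-6\gamma$ for every $t$, and
$$x_{v_{T+1}}\ge1-6(T+2)\gamma=\tfrac12 .\qquad\blacksquare$$

## B Proof of Proposition 2

We first record the separation property of the hash family.

**Lemma 1.** *For every nonzero $\Delta\in\mathbb R^4$, all but at most three $c\in[k]$ satisfy $\|\pi_c(\Delta)\|_\infty\ge\|\Delta\|_\infty/(48k^3)$.*

*Proof.* Four times the second coordinate of $\pi_c(\Delta)$ equals $P(c/k)$, where $P$ is the polynomial of degree at most three with coefficient vector $\Delta$. For any four distinct nodes $c/k$, the Lagrange basis polynomials have coefficients of magnitude at most $3k^3$. Hence $\|\Delta\|_\infty\le12k^3\max|P(c/k)|$, with the maximum taken over these four nodes. So four seeds cannot all fail. $\blacksquare$

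Let $X_B$ be the set of values of $x_B$ at the given points that lie within $\ell_\infty$-distance $\beta$ of $Q_B$. Then $|X_B|\le T$, and all other values lie outside the support of $\omega_B$.

The *net term* at $B$ is $\Gamma_B(\xi')$, plus $S_0(s-y-\tau)$ if $B=[Y_a]$. It suffices to choose $\xi'$ so that the net term at every $B$ vanishes near $X_B$.

**Choosing seeds.** Fix $j\in[J]$. We choose $c_1,\dots,c_h$ in order. Given $c_1,\dots,c_{\ell-1}$, each node $\nu$ of height $\ell$ has one gate with these seeds and with last form $z_j$. Let $X_\nu\subset\mathbb R^2\times\mathbb R^2$ be the set $X_B$ of this gate, with the last coordinate deleted.

At this height there are at most $N^2T^2/4$ pairs of distinct points within the sets $X_\nu$. Since $k=N^2T^2$, some seed $c_\ell$ satisfies the inequality of Lemma 1 for the differences of all these pairs. For $(Y,Y')\in X_\nu$, we call $Y$ and $Y'$ its *inputs* and $\pi_{c_\ell}(Y,Y')$ its *output*.

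**Clusters.** Attach a finite set $Z_\nu\subset\mathbb R^2$ to every node.

- For a leaf $a$, the set $Z_a$ consists of $X_{[Y_a]}$ and the inputs, on the side of $a$, of the points at its parent. We include these inputs for *all* $j\in[J]$, so $Z_a$ does not depend on $j$.
- For an internal node $\nu$ other than the root, $Z_\nu$ consists of the outputs of $X_\nu$ and the inputs, on the side of $\nu$, of the points at its parent.
- For the root, $Z_\nu$ consists of the outputs of $X_\nu$ and the labels in $X_B$, where $B$ is the top port with seeds $c_1,\dots,c_h$ and last form $z_j$.

In all cases $|Z_\nu|\le n$ and $Z_\nu\subset[-\beta,1+\beta]^2$.

At height $\ell$, join two points of $Z_\nu$ if their $\ell_\infty$-distance is at most $\zeta_\ell$. Call the connected components *clusters*. Their $\ell_\infty$-diameters are less than $n\zeta_\ell\le N^{-2}$.

Suppose that two points of $X_\nu$ have inputs in different clusters of the same child. These points are more than $\zeta_{\ell-1}$ apart. By the choice of $c_\ell$, their outputs are more than $\zeta_{\ell-1}/(48k^3)=n\zeta_\ell$ apart, so the outputs lie in different clusters.

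It follows that a cluster containing outputs determines one cluster at each child, namely the one containing the corresponding inputs. We say that it *descends* to these two clusters, and we take the reflexive and transitive closure of this relation. A cluster descends to at most one cluster at each node below it.

**Counting exposed leaves.** A leaf cluster is *heavy* if it contains a point with first coordinate at least $\gamma/2$. A leaf is *$j$-exposed* if some root cluster containing a label from the top port's set $X_B$ descends to a heavy cluster of that leaf.

Consider a cluster $C$ at a node of height $\ell$. Let $s(C)$ be its largest first coordinate. Let $\vartheta(C)$ be the fraction of leaves below the node at which $C$ descends to a heavy cluster. We claim that
$$s(C)\ \ge\ \tfrac\gamma2\,\vartheta(C)-\beta-\ell N^{-2}.\tag{B.1}$$
This holds at leaves. It also holds for internal clusters without outputs, since then $\vartheta(C)=0$. Otherwise $C$ descends to clusters $C'$ and $C''$ at the two children, and
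$$\vartheta(C)=\tfrac12\big(\vartheta(C')+\vartheta(C'')\big),\qquad s(C)\ge\tfrac12\big(s(C')+s(C'')\big)-N^{-2}.$$
The inequality holds because $\pi_c$ averages first coordinates. Induction on $\ell$ proves (B.1).

A root cluster containing a label from the top port has $s(C)\le2\beta+N^{-2}$. Since $(h+1)N^{-2}\le\beta$, inequality (B.1) gives $\vartheta(C)\le8\beta/\gamma$. There are at most $T$ such clusters. So at most a fraction $8T\beta/\gamma$ of the leaves are $j$-exposed.

**The good event.** Nothing so far depends on the random pair $(a,\tau)$. Consider two events.

1. The leaf $a$ is $j$-exposed for at most $J/12$ indices $j$. By Markov's inequality, this fails with probability at most $96T\beta/\gamma=O(T^{-2})$.
2. No $(s,y)\in Z_a$ has $|s-y-\tau|\le2\zeta_0$. This fails with probability at most $4n\zeta_0/\gamma=O(T^{-2})$.

Assume from now on that both hold. Write $a=(u,v)$, and let $\mathcal J$ be the set of $j$ for which $a$ is not $j$-exposed.

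**Localizing the hinge.** Call $(s,y)\in Z_a$ *active* if $s-y>\tau$. By event 2, active and inactive points are more than $2\zeta_0$ apart, so each cluster is entirely active or entirely inactive. An active point has $s>\gamma-\beta\ge\gamma/2$, so active clusters are heavy.

Let $U$ be a union of clusters of some $Z_\nu$. Let $\chi_U(Y)$ be the sum of $\psi(Y/\zeta-m)$ over all $m$ for which $\zeta m$ is within $\ell_\infty$-distance $2\zeta$ of $U$. This function equals $1$ near $U$, and it vanishes at distance more than $3\zeta$ from $U$. Distinct clusters are more than $4\zeta$ apart, so $\chi_U$ vanishes near $Z_\nu\setminus U$.

Let $\chi$ be this function for the active clusters of $Z_a$, and put $\tau'=\tau+\zeta_0/2$. Then
$$S_0(s-y-\tau)=\chi(s,y)\,(s-y-\tau')\qquad\text{near }X_{[Y_a]}.\tag{B.2}$$

**Choosing sketches.** For uniform $j$ and any unit vector $w$, four-wise independence gives $\mathbb E\langle\sigma_j,w\rangle^2=1$ and $\mathbb E\langle\sigma_j,w\rangle^4\le3$. By the Cauchy–Schwarz inequality and event 1, the indices outside $\mathcal J$ contribute at most $\sqrt{3/12}=1/2$ to the second moment. Hence
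$$\Sigma=\frac1J\sum_{j\in\mathcal J}\sigma_j\sigma_j^\top\succeq\tfrac12I .$$
For $j\in\mathcal J$, define
$$\alpha_j=\frac NJ\,\sigma_j^\top\Sigma^{-1}(\mathbf e_u-\mathbf e_v),\qquad L_j(z)=\alpha_jz-\frac{\tau'}{|\mathcal J|}.$$
Then $|\alpha_j|\le3N^2$, and
$$\frac1N\sum_{j\in\mathcal J}\alpha_j\sigma_j=\mathbf e_u-\mathbf e_v,\qquad\sum_{j\in\mathcal J}L_j(0)=-\tau'.\tag{B.3}$$

**Moving the hinge to the sketches.** We now specify the functions $g_e$. All unspecified ones are zero. Each specified function is also multiplied by $\omega_0(z)$. We omit this factor, since it equals $1$ near the points of every port's set $X_B$ and near the image of every $X_B$ under an arrow into a port.

Assign the following functions, for all $j\in\mathcal J$ and $i\in[N]$.

| Arrow | $g_e(Y,z)$ |
|---|---|
| $[Y_a]\to[Y_a,w_u]$, with map $(s,y,s)$ | $\chi(Y)\,z$ |
| $[Y_a]\to[Y_a,w_v]$, with map $(s,y,y)$ | $-\chi(Y)\,z$ |
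| $[Y_a]\to[Y_a,z_{j,0}]$ | $\chi(Y)L_j(z)$ |
| $[Y_a,z_{j,i-1},w_i]\to[Y_a,z_{j,i-1}]$ | $-\chi(Y)L_j(z)$ |
| $[Y_a,z_{j,i-1},w_i]\to[Y_a,w_i]$ | $-\chi(Y)\,\alpha_j\sigma_{ji}z/N$ |
| $[Y_a,z_{j,i-1},w_i]\to[Y_a,z_{j,i}]$ | $\chi(Y)L_j(z)$ |

The resulting net terms are as follows.

- At $[Y_a]$, the net term is $S_0(s-y-\tau)-\chi(s,y)(s-y-\tau')$, by (B.3). It vanishes near $X_{[Y_a]}$ by (B.2).
- At an adder $B$, it is $\chi(Y)\big(L_j(z)+\alpha_j\sigma_{ji}z'/N-L_j(z+\sigma_{ji}z'/N)\big)=0$ near $X_B$.
- At $[Y_a,w_i]$, it is zero by the $i$th coordinate of the first identity in (B.3).
- At $[Y_a,z_{j,i}]$ with $i<N$, the two incoming functions cancel.

The only remaining net terms are $\chi(Y)L_j(z)$ at the ports $[Y_a,z_j]$, for $j\in\mathcal J$.

**Moving it up the trees.** Fix $j\in\mathcal J$, and use its seeds and clusters. Let $\nu_\ell$ be the ancestor of $a$ at height $\ell$. Let $U_\ell$ be the union of the clusters at $\nu_\ell$ that descend to an active cluster of $a$. Put $\chi_\ell=\chi_{U_\ell}$, so that $\chi_0=\chi$.

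For $1\le\ell\le h$, take the chosen gate of $\nu_\ell$. Assign $-\chi_{\ell-1}(Y)L_j(z)$ to its arrow into the port of $\nu_{\ell-1}$. Assign $\chi_\ell(Y)L_j(z)$ to its arrow with seed $c_\ell$.

The net terms at all ports below the top now cancel. If $\nu_{\ell-1}$ is the left child, the net term at the gate is
$$\big(\chi_{\ell-1}(Y)-\chi_\ell(\pi_{c_\ell}(Y,Y'))\big)L_j(z).$$
For a right child, replace $\chi_{\ell-1}(Y)$ by $\chi_{\ell-1}(Y')$.

For each point of $X_{\nu_\ell}$, the cluster of its output descends to the cluster of its input. So the output lies in $U_\ell$ exactly when the input lies in $U_{\ell-1}$. The two functions in the bracket are therefore both $1$ near that point, or both $0$ near it, and the net term vanishes there.

Finally, the net term at the top port $B$ is $\chi_h(Y)L_j(z)$. Active clusters are heavy, and $a$ is not $j$-exposed. So no label in $X_B$ belongs to $U_h$, and this term vanishes near $X_B$.

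Each arrow has received at most one function. Each of these is a combination of the functions (3.3) with coefficients of magnitude at most $3N^2$. $\blacksquare$

## C Proof of Theorem 1

Consider an algorithm that makes $T$ queries, and fix its random seed. Extend it in any measurable way to answers that no admissible function would give. Write $\eta=(v_t,\tau_t)_{t\le T+1}$.

Say that a hinge $H$ is *concealed* at a list of points if some $b\in\mathbb R^M$ with $\|b\|\le T^{-2}$ satisfies $H=\Gamma(Ab)$ near all of them. Taking $b=-\xi'/A$ in Proposition 2, a random hinge is concealed at any fixed list of at most $T$ points with probability $1-O(T^{-2})$.

**Lemma 2.** *Fix a smooth function $F$, a hinge $H$ and $t\le T$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $t$ answers for $F+\Gamma(A\xi)$ and $F+H+\Gamma(A\xi)$, respectively. Then*
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P[H\text{ is not concealed at the first }t\text{ queries}]+T^{-2}.$$

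*Proof.* Stop each experiment just before it answers the first query at which concealment fails. Let $E_i\subset\mathbb R^M$ be the orthogonal complement of the set of $b$ for which $\Gamma(Ab)$ and all its derivatives vanish at the first $i$ queries. These subspaces are nested, and $E_i$ is determined by the first $i-1$ answers.

While concealment holds, let $b_i$ be the projection onto $E_i$ of a concealing vector, with $b_0=0$. This projection does not depend on which concealing vector is chosen. Hence $\|b_i\|\le T^{-2}$, and $b_i-b_{i-1}$ is orthogonal to $E_{i-1}$.

Given the queries, the first $i$ answers are an injective function of $\mathrm{proj}_{E_i}\xi$ under $\mathbb P$. Under $\mathbb P'$, they are the same function of $\mathrm{proj}_{E_i}\xi+b_i$.

Conditionally on the past, the new information is therefore a Gaussian vector on $E_i\cap E_{i-1}^\perp$ with identity covariance. Its mean is $0$ under $\mathbb P$ and $b_i-b_{i-1}$ under $\mathbb P'$. By the chain rule and orthogonality, the relative entropy between the stopped experiments is
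$$\tfrac12\,\mathbb E\sum_i\|b_i-b_{i-1}\|^2\le\tfrac12T^{-4}.$$

By Pinsker's inequality, the stopped experiments can be coupled so that they agree except with probability $T^{-2}$. If they agree and no stop occurs, then all $t$ answers agree. $\blacksquare$

**One link per query.** Let $\mathbb P_t^{(m)}$ be the joint law of $\eta$ and the first $t$ answers for $f^{(m)}$. Put $\delta_t=\mathrm{TV}(\mathbb P_t^{(t)},\mathbb P_t^{(t+1)})$, so that $\delta_0=0$.

For $1\le t\le T$, let $\mathcal B_t$ be the event that $H_{t+1}$ is not concealed at the first $t$ queries. This event is determined by $\eta$ and the first $t-1$ answers. Applying Lemma 2 conditionally on $\eta$, we obtain
$$\delta_t\le\mathbb P_{t-1}^{(t)}[\mathcal B_t]+T^{-2}\le\delta_{t-1}+\mathbb P_{t-1}^{(t-1)}[\mathcal B_t]+T^{-2}.$$

The function $f^{(t-1)}$ is independent of $(v_t,v_{t+1},\tau_{t+1})$, and so are the queries made to it. Proposition 2 therefore gives $\mathbb P_{t-1}^{(t-1)}[\mathcal B_t]=O(T^{-2})$. Summing over $t$ yields $\delta_T=O(1/T)$.

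**The output.** Let $\mathcal E$ be the event that $\sum_{u=1}^N\hat x_u^2\le T+5$ and $\hat x_{v_{T+1}}\ge1/2$. The first condition allows at most $4(T+5)$ indices $u$ with $\hat x_u\ge1/2$. For $f^{(T)}$, the output is independent of $v_{T+1}$. Hence
$$\mathbb P_T^{(T+1)}[\mathcal E]\le\delta_T+\frac{4(T+5)}N=O(1/T).$$

By Markov's inequality, $\|\xi\|^2\le TM$ with probability at least $1-1/T$. Conditionally on this event, Proposition 1(b) shows that the algorithm reaches accuracy $\lambda$ with probability $O(1/T)$. The same bound holds after averaging over the seed. So for some function covered by Proposition 1, the success probability is at most $1/10$.

**Normalization.** Let $\Theta\ge1$ be a moderate upper bound on $d_0$, $1/\mu$, $1/\lambda$, the norm of the minimizer, and the second and third derivatives of $f$.

The function $\Theta^{-4}f(\Theta x)$ has a $1$-Lipschitz Hessian that lies between $\Theta^{-3}I$ and $I$. Its minimizer has norm at most $1$. Minimizing it to accuracy $\Theta^{-5}$ minimizes $f$ to accuracy $\lambda$.

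Given $d$ and $\kappa$, put $T=\lfloor\exp(c\sqrt{\log\min\{d,\kappa\}})\rfloor$. Since $\log\Theta=O(\log^2T)$, a small constant $c$ ensures $\Theta^5\le\min\{d,\kappa\}$. A large $n_0$ ensures that $T$ is large.

Finally, add $d-d_0$ isolated variables, each with the term $x_i^2/2$. The resulting function belongs to $\mathcal F(G,\kappa)$, where $G$ is the graph of Proposition 1(a) together with these isolated vertices. $\blacksquare$

## D Proof of Theorem 2

Start at $x=0$, where $f(x)-f(x^*)\le1/2$. No iteration will increase $f$, so $\|x-x^*\|\le\sqrt\kappa$ throughout.

Index the $m\le d^2$ terms of (5.1) by $e$. Let $\ell_e(x)$ be the argument of term $e$, which is $x_i$ or $x_i-x_j$. At the current point $x$, define
$$D_e(t)=\phi_e(\ell_e(x)+t)-\phi_e(\ell_e(x))-t\,\phi_e'(\ell_e(x)).$$
Then
$$f(x+\Delta)=f(x)+\langle\nabla f(x),\Delta\rangle+\sum_eD_e(\ell_e(\Delta)).$$
All terms are convex and $\partial_i^2f\le1$, so $0\le D_e''\le1$.

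Put $t_0=\sqrt\varepsilon/(2d)$. We use the grid $\pm t_0,\pm2t_0,\pm4t_0,\dots$, ending at the first magnitude that is at least $\sqrt\kappa$. It has $O(\log(d\kappa/\varepsilon))$ points.

**Reading all terms.** Greedy coloring splits the edges into at most $2\rho^2$ induced matchings, and the vertices into at most $\rho+1$ independent sets. Fix a grid value $t$.

For an induced matching, decrease $x_j$ by $t$ for each of its edges $\{i,j\}$ with $i<j$. The resulting change in $\partial_if$ is exactly $D'_{ij}(t)$.

For an independent set, increase each of its coordinates by $t$. For a member $i$, the change in $\partial_if$ is
$$D_i'(t)+\sum_{j>i}D_{ij}'(t)-\sum_{j<i}D_{ji}'(-t),$$
where the sums run over the neighbors of $i$. The edge terms are already known, so this determines $D_i'(t)$. Thus $O(\rho^2\log(d\kappa/\varepsilon))$ queries determine every $D_e'$ on the whole grid.

**Taking a step.** Define $M_e$ by $M_e(0)=0$ and $M_e'(t)=D_e'(\bar t)$, where $\bar t$ is $t$ rounded away from zero to the grid. Set $M_e=+\infty$ beyond the range of the grid.

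Since $D_e'$ is nondecreasing and vanishes at zero, $M_e\ge D_e$. For $|t|>t_0$ we have $|\bar t|\le2|t|$, and for $|t|\le t_0$ we have $|M_e'(t)|\le t_0$. Within the range of the grid, these give
$$M_e(t)\le\tfrac12D_e(2t)+t_0^2 .$$

Move to $x+\Delta$, where $\Delta$ minimizes $\langle\nabla f(x),\Delta\rangle+\sum_eM_e(\ell_e(\Delta))$. This takes no queries. Comparison with $\Delta=0$ shows that $f$ does not increase. Comparison with $(x^*-x)/2$, whose arguments lie in the range of the grid, gives
$$f(x+\Delta)-f(x^*)\le\tfrac12\big(f(x)-f(x^*)\big)+mt_0^2 .$$
Since $mt_0^2\le\varepsilon/4$, the error is at most $\varepsilon$ after $\lceil\log_2(1/\varepsilon)\rceil$ iterations. $\blacksquare$
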